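# The Worst Case of Greedy Summarization with a Redundancy Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin and Bilmes (2010) summarize documents by greedily maximizing, under a budget, a graph cut minus a redundancy penalty of weight $\lambda$. We determine the worst-case ratio of the optimum to their algorithm's value, for nonnegative symmetric similarities and every $\lambda>0$. With equal costs, fixed $\lambda$ and at most $K$ sentences per summary, the ratio is asymptotic to an explicit constant times $\exp\bigl(\sqrt{2\ln(1+2\lambda)\ln K}\bigr)/\sqrt{\ln K}$. With unequal costs and any cost exponent $r\ge0$, we determine it up to a factor that depends only on $\lambda$.

## 1 Introduction

Extractive summarization selects sentences that represent a collection of documents without repeating one another, subject to a length limit. A common approach scores a summary by its relevance minus its redundancy (Carbonell and Goldstein, 1998). Lin and Bilmes (2010) expressed this score as a submodular function $f_{\rm MMR}$ on a similarity graph. They maximize it with a greedy algorithm that ranks sentences by marginal gain divided by the $r$th power of the cost.

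Their guarantees are stated for monotone functions, and $f_{\rm MMR}$ is not monotone. They bridge the gap with a theorem, given without proof, about independent random similarities. Later work determined the exact ratio of the algorithm on monotone functions (Baliga et al., 2026). On the objective it was designed for, we know of no worst-case bound better than the trivial one: the optimum is at most $K$ times the output, where $K$ bounds the number of sentences in a summary.

In this paper we find how far the guarantee extends without randomness. For equal costs and fixed $\lambda>0$, we obtain the asymptotic worst-case ratio, including its leading constant (Theorem 1). It grows faster than every power of $\ln K$ and slower than every positive power of $K$. For unequal costs, we give bounds for every exponent $r\geq 0$ that match up to a factor depending only on $\lambda$ (Theorem 2).

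The bounds also give the exponent a role in the worst case. For monotone functions, only $r=1$ has a constant guarantee. For $f_{\rm MMR}$ with very widely spread costs, $r=1$ can have ratio $K^{1-o(1)}$ while the best fixed exponent, about $0.38$, has ratio about $K^{0.62}$ (Corollary 1). In that regime, trying a few exponents on each instance reduces the ratio to $K^{o(1)}$ (Theorem 3). The results are stated in Section 4.1, the hard instances are built in Section 5, and the upper bounds are proved in the Appendix.

## 2 Background on Submodularity

For $f:2^V\to\mathbb R$ and $v\notin S$, the *gain* of $v$ at $S$ is $\rho_v(S)=f(S\cup\{v\})-f(S)$. The function is *submodular* if gains never increase as $S$ grows, and *monotone* if they are never negative.

The classical analysis of the greedy algorithm (Nemhauser et al., 1978) uses monotonicity to say that adding the greedy set to an optimal set loses no value. Without monotonicity, an element of small gain can destroy a large amount of value elsewhere. Our task is to measure how much of this damage the greedy order permits.

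## 3 Problem Setup

An instance has a finite set $V$ of *units*, similarities $w_{uv}=w_{vu}\ge0$ for $u\ne v$, costs $c_v\in[1,C]$ and a budget $\mathcal B$. A set is *feasible* if its total cost is at most $\mathcal B$. The objective is

$$f(S)=f_{\rm MMR}(S)=\sum_{u\in V\setminus S}\sum_{v\in S}w_{uv}-\lambda\sum_{u,v\in S:\,u\ne v}w_{uv}.$$

The last sum is over ordered pairs, as in the integer program of Lin and Bilmes. Throughout, $\lambda>0$ and

$$q=1+2\lambda,\qquad \kappa=\frac q{q-1}.$$

Let $w(v,S)$ be the total weight between $v$ and $S$, and let $d_v=w(v,V\setminus\{v\})$ be the *degree* of $v$. We write $d(S)=\sum_{v\in S}d_v$, and likewise for other quantities indexed by units. Then

$$\rho_v(S)=d_v-(q+1)\,w(v,S).\tag{1}$$

So $f$ is submodular, $f(\{v\})=d_v$ and $f(S)\le d(S)$. We denote an optimal feasible set by $S^*$ and assume that its value $\mathrm{OPT}$ is positive.

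## 4 Algorithms

**Algorithm 1** (Lin and Bilmes, 2010), with exponent $r\ge0$.

1. Start with $G=\emptyset$.
2. While some unit is unexamined, examine one with the largest *score* $\rho_v(G)/c_v^r$. Add it to $G$ if it fits in the budget and its gain is nonnegative.
3. Return the better of $G$ and the best feasible singleton.

Let $\mathrm{ALG}$ be the value returned. We define $\Gamma(K,C,r)$ as the supremum of $\mathrm{OPT}/\mathrm{ALG}$ over instances in which every feasible set has at most $K$ units. Larger values are worse. All our bounds hold for every way of breaking ties. Since $\mathrm{OPT}\le d(S^*)\le K\cdot\mathrm{ALG}$, we have $1\le\Gamma\le K$.

### 4.1 Analysis of performance guarantee

The loss caused by the penalty is described by

$$\Psi(N)=\min_{j=1,2,\dots}\frac{N^{1/j}\,q^{(j-1)/2}}{j}.$$

For fixed $\lambda$ and $N\to\infty$, Lemma 4 shows that

$$\Psi(N)\sim\sqrt{\frac{\ln q}{2q\ln N}}\;\exp\sqrt{2\ln q\,\ln N}.\tag{2}$$

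**Theorem 1.** *Fix $\lambda>0$. For equal costs and any $r\geq0$, as $K\to\infty$,*

$$\Gamma(K,1,r)\sim\frac{e\,q^2}{q^2-1}\,\Psi(K)\sim\frac{e\,q^{3/2}}{q^2-1}\sqrt{\frac{\ln q}{2\ln K}}\;\exp\sqrt{2\ln q\,\ln K}.$$

*Proof.* See Section 5.2 for the lower bound and the Appendix for the upper bound. □

With equal costs the exponent has no effect on the run. The lower bound therefore holds even if $r$ is tuned on each instance.

Unequal costs cause a second loss, which is described by

$$D=\begin{cases}\min\{C,K\}^{1-r},&0\le r\le1,\\ \min\{C,K^{1/r}\}^{r-1},&r\ge1.\end{cases}$$

**Theorem 2.** *For all $\lambda>0$, integers $K\ge1$, and reals $C\ge1$ and $r\ge0$,*

$$\frac{\Delta}{76\kappa}\le\Gamma(K,C,r)\le13\kappa^2\Delta,\qquad\text{where }\Delta=\min\{K,\;D+\Psi(KC^r)\}.$$

*Proof.* See Section 5.1 and the Appendix. □

For $\lambda\ge1/2$ we have $\kappa\le2$, so the bounds match up to an absolute constant. This range includes the value $\lambda=4$ chosen by Lin and Bilmes. The two losses add, and on $[0,1]$ they move in opposite directions as $r$ grows.

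**Corollary 1.** *Fix $\lambda,a>0$ and let $C=\exp\bigl(a\ln^2K/(2\ln q)\bigr)$. For each fixed $r\ge0$, as $K\to\infty$, we have $\Gamma(K,C,r)=K^{E(r)+o(1)}$, where*

$$E(r)=\min\Bigl\{1,\ \max\bigl\{1-\min(r,1/r),\ \sqrt{ar}\bigr\}\Bigr\}$$

*and $E(0)=1$. The unique minimizer of $E$ is the root of $1-r=\sqrt{ar}$ in $(0,1)$.*

*Proof.* For large $K$ we have $C\ge K$, so $D=K^{1-\min(r,1/r)}$. By (2), $\Psi(KC^r)=K^{\sqrt{ar}+o(1)}$. Now apply Theorem 2. At the root, both terms of the maximum have the same value, which is below $1$. The first term exceeds this value to the left of the root, and the second exceeds it to the right. □

Every $r\in(0,1)$ is thus the best fixed exponent for some $a$. For $a=1$ the best exponent is $(3-\sqrt5)/2$, with $E=(\sqrt5-1)/2$, whereas $E(0)=E(1)=1$. Choosing the exponent separately for each instance does better still.

**Theorem 3.** *Let $\lambda>0$ and $K\ge2$, and let $m$ be the least positive integer with $(K+1)^{2^m-1}\ge C$. The best of the $m$ runs with $r=1,\frac12,\dots,2^{1-m}$ has ratio at most $\exp\bigl(O(m\sqrt{\ln K})\bigr)$. The implied constant depends only on $\lambda$.*

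*Proof.* See the Appendix. □

In the setting of Corollary 1 we have $m=O(\ln\ln K)$, so this ratio is $K^{o(1)}$. Finally, the unbounded loss comes from the acceptance rule and is not inherent in the problem.

**Proposition 1.** *If $r=1$ and step 2 also requires $\rho_v(G)\ge d_v/2$, then $\mathrm{OPT}\le(8\lambda+14)\,\mathrm{ALG}$.*

*Proof.* See the Appendix. □

These results concern worst-case objective values and make no claim about ROUGE scores. In particular, the costs in Corollary 1 vary far more than sentence lengths do.

### 4.2 Related work

For $r=1$, Algorithm 1 descends from the algorithm of Khuller et al. (1999). For monotone functions, the early proofs of its $1-e^{-1/2}$ guarantee had a gap, which Tang et al. (2021) repaired. Feldman et al. (2020) and Kulik et al. (2021) placed the worst case of $\mathrm{ALG}/\mathrm{OPT}$ in $[0.427,0.42945]$. Baliga et al. (2026) found its exact value, about $0.42944$. They also showed that no constant guarantee holds for $r\ne1$, and our term $D$ quantifies that failure. The concavity estimate behind $K^{1-r}$ is from Lin and Bilmes (2010).

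Constant-factor algorithms for general non-monotone functions, such as those of Lee et al. (2009), assume nonnegativity, which fails for $f_{\rm MMR}$. Wan et al. (2024) analyze greedy with deletions for symmetric functions, including the pure cut. The closest work is that of Chen and Kuhnle (2026). They allow negative values and analyze greedy with deletions under a cardinality constraint, in terms of a curvature parameter. Their explicit curvature bound for the graph objective covers the range $\lambda\le0$ in our notation. Neither analysis applies to Algorithm 1, which never deletes.

The test in Proposition 1 is in the spirit of the rate-based greedy rule of Feige et al. (2013). Section 5.2 lowers a unit's gain just fast enough to keep it from being chosen, a device familiar from tight examples for monotone greedy (Nemhauser et al., 1978; Kulik et al., 2021). Lemma 6 uses the AM–GM inequality with factorial weights, much as classical proofs of Carleman's inequality do.

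## 5 Hard Instances

Each instance has a *core* and some leaves. To give a core unit *background weight* $b$, we attach to it many new leaves of cost $C$, by equal edges of total weight $b$. Background weight given to a set is split evenly among its units. We use enough leaves that their degrees are below every positive score used in the argument. They are then examined only after the budget is spent, and none is the best singleton. If the budget equals the cost of the core, no feasible set has more units than the core.

Adding leaves makes $K/|V|$ arbitrarily small, so the lower bounds hold even when the summary is a tiny part of the input. They also hold for cosine similarities. Scale the weights so that every $d_v\le1$. Give $v$ the entry $\sqrt{w_{uv}}$ in a coordinate shared only with $u$, and the entry $\sqrt{1-d_v}$ in a private coordinate. These nonnegative unit vectors have inner products $w_{uv}$.

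### 5.1 General costs

**Lemma 1.** $\Gamma(K,C,r)\ge D/4$.

*Proof.* Let $\mathcal B=K$. All degrees come from background weight.

For $r\le1$, put $c=K/\lceil K/\min\{C,K\}\rceil$. Then $c\in[1,C]$ and $c\ge\min\{C,K\}/2$. Take $K$ units of cost $1$ and degree $1$, and $K/c$ units of cost $c$ and degree $2c^r$. The algorithm fills the budget with the second kind. So $\mathrm{ALG}=2Kc^{r-1}$, while $\mathrm{OPT}\ge K$.

For $r\ge1$, put $c=\min\{C,K^{1/r}\}$. Take $K$ units of cost $1$ and degree $2$, and $\lfloor K/c\rfloor$ units of cost $c$ and degree $c^r\le K$. Then $\mathrm{ALG}=2K$, while $\mathrm{OPT}\ge Kc^{r-1}/2$. □

The next instance has layers whose degrees grow by a factor of about $q$. Each layer cancels almost all the gain of the next.

**Lemma 2.** $\Gamma(K,C,r)\ge R/3$, *where* $R=\min\{K/(6\kappa),\ \Psi(KC^r)/24\}$.

*Proof.* We may assume $R>1$. Let $L=\lceil\log_qR\rceil$ and $b_j=Rq^{j-L}$ for $0\le j\le L$, so that $b_0\le1<b_1$. Put

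$$Q_0=1,\qquad Q_j=6Lb_jQ_{j-1},\qquad n_j=\bigl\lceil\max\{b_j,\ Q_j/C^r\}\bigr\rceil.$$

Since $Q_j\ge\max\{1,b_j\}$, we have $n_j\le2Q_j$. Also $n_jC^r\ge Q_j$. Hence some $c_j\in[1,C]$ satisfies $Q_j\le n_jc_j^r\le2Q_j$.

The core consists of layers $V_0,\dots,V_L$, where $V_j$ has $n_j$ units of cost $c_j$. For $j<L$, join $V_j$ completely to $V_{j+1}$ by equal edges of total weight $b_j$. Give every layer background weight $1/L$, and give $V_L$ a further $b_L$. The budget is the cost of the core.

Taking $j=L$ in the definition of $\Psi$ gives

$$Q_L=(6LR)^Lq^{-L(L-1)/2}\le KC^r/4.$$

Moreover $1\le L\le\sum_jb_j\le\kappa R$. So the size of the core is at most

$$L+1+\sum_jb_j+2Q_L/C^r\le3\kappa R+K/2\le K.$$

Suppose that $G$ consists of the layers before $V_j$ and a proper subset of $V_j$. By (1), with $b_{-1}=0$, each remaining unit of $V_j$ has gain $(b_j-qb_{j-1}+1/L)/n_j$. Its score is therefore at least $1/(2LQ_j)$. For $i>j$ we have $d(V_i)<3b_i$, so the units of $V_i$ have scores below

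$$3b_i/Q_i=1/(2LQ_{i-1})\le1/(2LQ_j).$$

Thus the algorithm accepts the layers in order, and $f(G)=b_0+(L+1)/L\le3$. Every degree is at most $3$ as well, because $n_j\ge\max\{1,b_j\}$. Hence $\mathrm{ALG}\le3$, while $\mathrm{OPT}\ge f(V_L)\ge R$. □

*Proof of the lower bound in Theorem 2.* If $R=K/(6\kappa)$, then $K\le18\kappa\Gamma$. Otherwise $D+\Psi(KC^r)\le4\Gamma+72\Gamma$. □

### 5.2 Equal costs and the leading constant

To reach the sharp constant, we split each layer into groups. A unit then loses its gain gradually while the previous layer is being accepted. The next lemma supplies the pattern of edges, and with it the factor $e$.

**Lemma 3.** *For every $\varepsilon>0$ there are an integer $W$, positive rationals $s_1>\dots>s_W$ and $t_1,\dots,t_W$, and a doubly stochastic matrix $(p_{ik})$ such that*

$$\frac1W\sum_i\frac{s_i}{t_i}\le\frac{1+\varepsilon}e,\qquad\sum_{k\ge h}p_{ik}\le\frac{s_h}{t_i}\quad\text{for all }i,h.$$

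*Proof.* For a positive integer $\nu$, let $\beta=1-1/(\nu+2)$. Since $\sum_{n\ge1}\beta^n=\nu+1$, there is an $M$ with $\sum_{n=1}^M\beta^n\ge\nu$. Take $W>M+\nu$ and $s_i=\beta^i$. Put $t_i=\beta^i$ for $i\le M+\nu$, and $t_i=\beta^{i-\nu}$ otherwise. The average of $s_i/t_i$ is at most $\beta^\nu+(M+\nu)/W$. This gives the first inequality if we choose $\nu$ large and then $W$ large.

We claim that

$$\sum_i\min\{1,s_h/t_i\}\ge W-h+1\qquad(1\le h\le W).\tag{3}$$

As a multiset, the exponents of the $t_i$ are $1,\dots,W-\nu$ together with $M+1,\dots,M+\nu$. There are three cases.

- If $h\le M+1$, exactly $W-h+1$ exponents are at least $h$, and each contributes $1$.
- If $M+1<h\le W-\nu+1$, the exponents $h,\dots,W-\nu$ contribute $W-\nu-h+1$. The exponents $1,\dots,h-1$ contribute at least $\nu$.
- If $h=W-\nu+1+n$ with $n\ge1$, the exponents $1,\dots,W-\nu$ contribute at least $\nu\beta^n$. By Bernoulli's inequality, this is at least $\nu-n=W-h+1$.

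Let $I$ be uniform on $\{1,\dots,W\}$, and given $I$ let $Y$ be uniform on $[0,t_I]$. Cut the range of $Y$ into $W$ intervals of equal probability, numbered from the top. Let $J$ be the index of the interval containing $Y$, and put $p_{ik}=\Pr(J=k\mid I=i)$. This matrix is doubly stochastic, because $I$ and $J$ are uniform.

By (3), $\Pr(Y\le s_h)\ge\Pr(J\ge h)$. Both events are lower tails of $Y$, so $J\ge h$ implies $Y\le s_h$ almost surely. Hence $\sum_{k\ge h}p_{ik}\le\Pr(Y\le s_h\mid I=i)\le s_h/t_i$. □

*Proof of the lower bound in Theorem 1.* Fix $\varepsilon\in(0,1)$ and apply Lemma 3. Multiply all $s_i$ and $t_i$ by a common factor so that every $1/t_i$ is an integer. Fix an integer $A>s_1/s_W$. Implied constants below depend only on $\varepsilon$ and $\lambda$.

Let $R=(1-\varepsilon)e\Psi(K)$, and let $L$ be the largest integer with $Rq^{1-L}\ge\varepsilon$. By (2), $L\to\infty$ as $K\to\infty$. For $1\le j\le L$ put

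$$\mu_j=Rq^{j-L},\qquad\gamma=e/L,\qquad P_0=1,\qquad P_j=\bigl(\lceil\mu_j/\gamma\rceil+A\bigr)P_{j-1}.$$

Note that $\varepsilon\le\mu_1<q\varepsilon$.

**The instance.** Layer $0$ is a single root. Layer $j\ge1$ consists of groups $V_{j,1},\dots,V_{j,W}$ with $|V_{j,i}|=P_j/t_i$. All costs are $1$, and the budget is the size of the core.

Group $V_{j,i}$ has *backward weight* $\mu_j/((q+1)W)$ to layer $j-1$. For $j=1$ it all goes to the root. For $j\ge2$ a fraction $p_{ik}$ goes to $V_{j-1,k}$. In each case the weight is spread equally over all pairs of units.

The columns of $(p_{ik})$ sum to $1$. So for $1\le j<L$, each group of layer $j$ has *forward weight* $q\mu_j/((q+1)W)$ to layer $j+1$. For $j=L$ we supply this forward weight as background weight. Finally, every group $V_{j,i}$ receives a further background weight $\gamma s_i/(t_iW)$.

**Size.** The core has $O(P_L)$ units. By the definition of $\Psi$,

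$$P_L\le\Bigl(1+\frac{(A+1)e}{\varepsilon L}\Bigr)^L\prod_{j=1}^L\frac{\mu_j}\gamma=O\Bigl((RL/e)^Lq^{-L(L-1)/2}\Bigr)=O\bigl((1-\varepsilon)^LK\bigr).$$

So the core has at most $K$ units when $K$ is large.

**The run.** Consider a unit of $V_{j,i}$ whose accepted neighbors all lie in layer $j-1$. Suppose that a fraction $x$ of its backward weight goes to units not yet accepted. By (1), its gain is

$$\frac{x\mu_jt_i+\gamma s_i}{WP_j}.\tag{4}$$

Taking $x=1$ shows that its degree is $O(\gamma/P_{j-1})=o(1)$. The root has degree $\mu_1/(q+1)\ge\varepsilon/(q+1)$. So for large $K$, the root is accepted first and is the best singleton.

We show that the groups are then accepted in lexicographic order. Suppose that $G$ consists of the root, all groups before $V_{j,h}$, and a proper subset of $V_{j,h}$. By (4), the remaining units of $V_{j,h}$ have gain $\sigma=\gamma s_h/(WP_j)>0$. Every other remaining core unit has a smaller gain:

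- In $V_{j,i}$ with $i>h$, this follows from $s_i<s_h$.
- In $V_{j+1,i}$, Lemma 3 gives $x\le s_h/t_i$. The gain is at most $\gamma s_h(\mu_{j+1}/\gamma+s_1/s_W)/(WP_{j+1})$, which is less than $\sigma$.
- In later layers, the gain is $O(\gamma/P_{j+1})$. This is less than $\sigma$ for large $K$, uniformly in $j$, because $P_{j+1}/P_j\ge\varepsilon L/e$.

**Values.** Summing the gains gives

$$\mathrm{ALG}=\frac{\mu_1}{q+1}+\frac{L\gamma}W\sum_i\frac{s_i}{t_i}\le1+2\varepsilon.$$

The layers $L,L-2,\dots$ form a feasible set with no internal edges. This set cuts the forward weight of every layer, so

$$\mathrm{OPT}\ge\frac q{q+1}\sum_{j=1}^L\mu_j=\frac{q^2}{q^2-1}(1-q^{-L})(1-\varepsilon)\,e\,\Psi(K).$$

Let $K\to\infty$ and then $\varepsilon\to0$. □

## 6 Appendix

Here $G$ is the final greedy set, and $G_v$ is the greedy set just before $v$ is examined. We put

$$g_v=\rho_v(G_v),\qquad\pi_v=c_v^r,\qquad\theta_v=g_v/\pi_v,\qquad\delta_v=d_v/\pi_v,$$

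and $x^+=\max\{x,0\}$. The score of $v$ falls from $\delta_v$ to $\theta_v$ before $v$ is examined. By submodularity, $\theta_v$ is nonincreasing in the order of examination. The gains of accepted units are nonnegative and sum to $f(G)\le\mathrm{ALG}$. Every unit of a feasible set has $g_v\le d_v\le\mathrm{ALG}$.

**Lemma 4.** *Equation (2) holds.*

*Proof.* Let $\ell=\ln q$, $j_0=\sqrt{2\ln N/\ell}$, $y=j/j_0$ and $\tau=\sqrt y-1/\sqrt y$. The logarithm of the $j$th term in the definition of $\Psi$ is

$$\ell j_0-\ell/2-\ln j_0+\bigl[\ell j_0\tau^2/2-\ln y\bigr].$$

Since $\ln y\le|\tau|$, the bracket is at least $-1/(2\ell j_0)$ for every $j$. For $j=\lceil j_0\rceil$ it tends to $0$. □

We next bound the gain lost to the budget.

**Lemma 5.** *For every feasible set $O$, we have $\sum_{v\in O\setminus G}g_v^+\le2D\cdot\mathrm{ALG}$. If $r\le1$ and $\pi(O)\le\mathcal B^r$, the sum is at most $2\,\mathrm{ALG}$.*

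*Proof.* Let $z$ be the first examined unit of $O\setminus G$ with $g_z>0$. If there is none, the sum is zero. Since $z$ did not fit, the set $F=G_z\cup\{z\}$ has $c(F)>\mathcal B$. Also $|F|\le2K$, and

$$\theta_z\pi(F)\le f(G_z)+g_z\le2\,\mathrm{ALG}.$$

Every $v\in O\setminus G$ has $g_v^+\le\theta_z\pi_v$. So the sum is at most $2\,\mathrm{ALG}\cdot\pi(O)/\pi(F)$.

Let $r\le1$. Subadditivity gives $\pi(F)\ge\mathcal B^r$, which proves the second claim. Concavity gives $\pi(O)\le K^{1-r}\mathcal B^r$. We also have $\pi(O)\le\mathcal B$ and $\pi(F)\ge C^{r-1}\mathcal B$. Hence $\pi(O)/\pi(F)\le D$.

Let $r\ge1$. Then $\pi(O)\le C^{r-1}\mathcal B$ and $\pi(F)\ge\mathcal B$, which gives the bound $2C^{r-1}\mathrm{ALG}$. Convexity gives $\pi(F)\ge(2K)^{1-r}\mathcal B^r$. So for $v\in O\setminus G$,

$$g_v^+\le\mathrm{ALG}^{1-1/r}(\theta_z\pi_v)^{1/r}\le2K^{1-1/r}\,\mathrm{ALG}\cdot c_v/\mathcal B.$$

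Summing gives the bound $2K^{1-1/r}\mathrm{ALG}$. □

To bound the gain lost to the penalty, we weight scores by a potential. For $\xi\in(0,1]$ and $x\in[0,1]$, define

$$\varphi_j(x)=\bigl(\xi\,j!\,q^{-j(j+1)/2}\,x\bigr)^{1/j},\qquad\varphi=\sup_{j\ge1}\varphi_j,\qquad\Phi=\varphi(1).$$

The function $\varphi$ is nondecreasing.

**Lemma 6.**

*(a) $\Phi\le2\kappa/e$, and for fixed $\lambda$ we have $\Phi\to0$ as $\xi\to0$.*

*(b) $\varphi(\xi/N)\ge1/\bigl(eq\,\Psi(N/\xi^2)\bigr)$ for $N\ge1$.*

*(c) $\int_0^x\varphi\ge qx\varphi(y)-y$ for all $x,y\in[0,1]$.*

*Proof.* We have $\varphi_j(1)\le\xi^{1/j}jq^{-j/2}$. The sequence $jq^{-j/2}$ tends to zero and is bounded by $2/(e\ln q)\le2\kappa/e$. This gives (a). Part (b) follows from $j!\ge(j/e)^j$.

For (c), we may assume $x>0$. For $j\ge1$, the weighted AM–GM inequality gives

$$\frac1x\int_0^x\varphi_j+\frac yx=\frac j{j+1}\,\varphi_j(x)+\frac1{j+1}\cdot\frac{(j+1)y}x\ge\Bigl(\varphi_j(x)^j\,\frac{(j+1)y}x\Bigr)^{1/(j+1)}=q\,\varphi_{j+1}(y).$$

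Also $y/x\ge\xi y=q\varphi_1(y)$. Now use $\varphi\ge\varphi_j$ on the left and take the supremum on the right. □

The next lemma is the main estimate. The exceptional set $T$ is needed only for Theorem 3.

**Lemma 7.** *Let $O$ be feasible, let $T\subseteq V$, and put $H=(G\cup O)\setminus T$. Suppose that the values $\pi_v$ for $v\in H$ lie within a factor $Z\ge1$ of one another. Then*

$$d(H)-\sum_{v\in H\setminus G}g_v^+\le e\kappa\,\Psi(KZ/\xi^2)\Bigl[(1+2\Phi+2\xi)\,\mathrm{ALG}+(q+1)\Phi\,d(T)\Bigr].$$

*Proof.* Scaling all weights, or all the $\pi_v$, does not change the run. So assume that $\mathrm{ALG}=1$ and that $\pi_v\in[1,Z]$ on $H$. Then $\delta_v\le1$ on $H$. Put $x_0=\xi/(KZ)$ and $\eta=\varphi(x_0)$. Since $|H|\le2K$, we have $x_0\pi(H)\le2\xi$.

For real $x$, define

$$\psi(x)=\varphi\bigl(\min\{1,\max\{x,x_0\}\}\bigr)-\eta.$$

This function is nondecreasing, takes values in $[0,\Phi]$, and is at least $\varphi-\eta$ on $[0,1]$. Apply Lemma 6(c) with $\max\{y,x_0\}$ in place of $y$. For $x,y\in[0,1]$, this gives

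$$\int_0^x\psi\ge qx\psi(y)+(q-1)\eta x-y-x_0.\tag{5}$$

Fix $v\in H$. When a unit $u\in G_v$ is accepted, the score of $v$ drops by $(q+1)w_{uv}/\pi_v$. Just before the drop it is at most $\theta_u$, since $u$ was preferred to $v$. As $\psi$ is nonnegative and nondecreasing,

$$\pi_v\int_{\theta_v^+}^{\delta_v}\psi\le(q+1)\sum_{u\in G_v}w_{uv}\,\psi(\theta_u).$$

By (1), the total weight between $u$ and the units examined after it is at most

$$d_u-w(u,G_u)=\frac{qd_u+g_u}{q+1}.\tag{6}$$

Sum over $v\in H$, using (6) for $u\in G\cap H$ and the bound $d_u$ for $u\in G\cap T$. We obtain

$$\sum_{v\in H}\pi_v\int_{\theta_v^+}^{\delta_v}\psi\le\sum_{u\in G\cap H}(qd_u+g_u)\psi(\theta_u)+(q+1)\Phi\,d(T).\tag{7}$$

We now bound each term on the left from below. For $v\in G\cap H$, use (5) with $x=\delta_v$ and $y=\theta_v$, together with $\int_0^{\theta_v}\psi\le\Phi\theta_v$ and $\psi(\theta_v)\le\Phi$. This gives

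$$\pi_v\int_{\theta_v}^{\delta_v}\psi\ge(qd_v+g_v)\psi(\theta_v)+(q-1)\eta d_v-(1+2\Phi)g_v-\pi_vx_0.$$

For $v\in H\setminus G$, use the monotonicity of $\psi$ and then (5) with $y=0$:

$$\pi_v\int_{\theta_v^+}^{\delta_v}\psi\ge\pi_v\int_0^{\delta_v-\theta_v^+}\psi\ge(q-1)\eta(d_v-g_v^+)-\pi_vx_0.$$

Substitute both bounds into (7). The terms containing $\psi(\theta_v)$ cancel, leaving

$$(q-1)\eta\Bigl(d(H)-\sum_{v\in H\setminus G}g_v^+\Bigr)\le1+2\Phi+2\xi+(q+1)\Phi\,d(T).$$

By Lemma 6(b), $1/((q-1)\eta)\le e\kappa\,\Psi(KZ/\xi^2)$. □

*Proof of the upper bounds in Theorems 1 and 2.* Take $O=S^*$, $T=\emptyset$ and $Z=C^r$, so that $H=G\cup S^*$. The optimum is at most the total weight of the edges that meet $H$. Each such edge is counted in $d_v-w(v,G_v)$, where $v$ is its first examined endpoint in $H$. By (6),

$$\mathrm{OPT}\le\sum_{v\in H}\frac{qd_v+g_v}{q+1}\le\frac q{q+1}\Bigl(d(H)-\sum_{v\in H\setminus G}g_v^+\Bigr)+\sum_{v\in H\setminus G}g_v^++\mathrm{ALG}.$$

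Lemmas 5 and 7 now give

$$\Gamma(K,C,r)\le1+2D+\frac{e\,q^2}{q^2-1}(1+2\Phi+2\xi)\,\Psi(KC^r/\xi^2).\tag{8}$$

For Theorem 2, take $\xi=1$. By Lemma 6(a), the coefficient of $\Psi$ is at most $e\kappa(3+4\kappa/e)\le13\kappa^2$. Also $1+2D\le3D$ and $\Gamma\le K$.

For Theorem 1, we have $C=D=1$. By (2), $\Psi(K/\xi^2)\sim\Psi(K)\to\infty$ for fixed $\xi$. Divide (8) by $\Psi(K)$, let $K\to\infty$, and then let $\xi\to0$ using Lemma 6(a). □

*Proof of Theorem 3.* We may assume $\mathcal B<(K+1)C$. Otherwise $|V|\le K$, and lowering the budget to $KC$ changes nothing. Put $T_0=S^*$ and

$$T_i=\{v:c_v\le\mathcal B(K+1)^{-2^i}\}\qquad(i\ge1).$$

Then $T_m=\emptyset$. For $i\ge1$, any $K+1$ units of $T_i$ would fit in the budget. So $|T_i|\le K$ and $T_i$ is feasible.

Let $X$ be the best value of the $m$ runs, and consider the run with $r=2^{-i}$, where $0\le i<m$. In this run $\pi(T_i)\le\mathcal B^r$. The units outside $T_{i+1}$ that fit individually have $\pi_v\in[\mathcal B^r(K+1)^{-2},\mathcal B^r]$. Apply Lemma 7 with $O=T_i$, $T=T_{i+1}$, $Z=(K+1)^2$ and $\xi=1$, and use the second claim of Lemma 5. This gives

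$$d(T_i)\le d(T_{i+1})+2X+e\kappa\,\Psi\bigl((K+1)^3\bigr)\bigl[(3+2\Phi)X+(q+1)\Phi\,d(T_{i+1})\bigr].$$

By (2), it follows that $X+d(T_i)\le e^{O(\sqrt{\ln K})}\bigl(X+d(T_{i+1})\bigr)$. Iterate over $i$ and use $\mathrm{OPT}\le d(T_0)$. □

*Proof of Proposition 1.* The new test gives $d(G)\le2\,\mathrm{ALG}$. A unit of $S^*$ that fails it has $d_v<2(q+1)w(v,G)$ by (1). Such units therefore have total degree at most $2(q+1)d(G)\le4(q+1)\mathrm{ALG}$.

The other units of $S^*\setminus G$ were rejected only because of the budget, and they satisfy $d_v\le2g_v$. The proof of Lemma 5 applies unchanged to the set of these units, so their total degree is at most $4\,\mathrm{ALG}$. Hence $\mathrm{OPT}\le d(S^*)\le(4q+10)\mathrm{ALG}=(8\lambda+14)\mathrm{ALG}$. □
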